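# Super Resolution with the Prototype Co-prime Array: Order $MN$ Sources from $M+N-1$ Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gridless direction of arrival (DOA) estimation with co-prime arrays is usually analyzed after one subarray has been doubled, so that the co-array has a long segment without holes. We ask whether total variation minimization needs these extra sensors. For the worst source locations it does: with the prototype array of $M+N-1$ sensors and unknown noise power, every scene of $K$ sources is recovered if and only if $2K<M+N$. For typical locations it does not. We prove that order $MN$ independently placed sources are recovered exactly with high probability, with no grid, no separation condition and no logarithmic loss. The exponent of the failure probability is determined up to a polylogarithmic factor. We also give a noise bound whose constants do not depend on the array size.

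## I. Introduction

The prototype co-prime array [2] interleaves $N$ sensors at spacing $M$ with $M$ sensors at spacing $N$. Its difference co-array has order $MN$ lags, but the first hole occurs at $M+N$ [3]. Doubling one subarray moves the first hole beyond $MN$ [4]. Tan, Eldar and Nehorai [1] applied super resolution theory [5], [6] to this doubled array. They showed that up to $MN/2$ separated sources are recovered when the noise power is known, and they proposed a convex program for unknown noise power. Their motivation is order $MN$ degrees of freedom from $M+N$ sensors, while their theorem uses $2M+N$. We ask how many sources their program recovers when it is given all the lags of the prototype array instead.

To our knowledge, existing guarantees for gridless convex recovery on the prototype array stop at order $M+N$ sources. The theory of positive measures [7] uses consecutive lags. Holes can be interpolated [8], but the analysis of interpolation also rests on the consecutive segment [9]. The guarantee in [10] allows holes and requires fewer sources than sensors. The guarantee in [11] requires random lags, random signs and separation. In a different direction, algebraic methods identify about $MN/4$ generic two-dimensional exponentials from an $N\times M$ block of samples [12]. That is uniqueness among models of bounded order, and it does not imply that a convex program succeeds.

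We show that the answer is exactly $\lfloor (M+N-1)/2\rfloor$ in the worst case and of order $MN$ for random sources. The second result faces two difficulties. Random scenes of this size contain clusters of unbounded size. Moreover, the usual remedy for clusters, multiplying the dual polynomials of separated subsets as Morgenshtern and Candès do [13], creates frequencies inside the holes. We lift the array to a two-dimensional torus, where the observed lags fill two opposite quadrants. We then multiply polynomials at widely different scales, as in a Riesz product [14], so that no frequency leaves these quadrants. One building block is the MUSIC polynomial, whose interpolation properties are studied in [15].

Section II gives the model. Section III treats the worst case, and Section IV treats random sources. Section V extends the analysis to noisy data, and Section VI concludes.

We write $\mathbb T=\mathbb R/\mathbb Z$, and $|t|$ for the distance from $t\in\mathbb T$ to $0$. All polynomials are trigonometric. The letters $c,C$ denote positive absolute constants. We use Bernstein's inequality $\|f'\|_\infty\le 2\pi n\|f\|_\infty$ for polynomials of degree $n$ [14].

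## II. Direction of Arrival Estimation and the Prototype Array

Let $2\le M<N$ be co-prime. In half wavelengths, the sensors are at $Mn_1$ for $0\le n_1<N$ and at $Nn_2$ for $0\le n_2<M$. The co-array is
$$\mathbb D=\{\pm(Mn_1-Nn_2):\ 0\le n_1<N,\ 0\le n_2<M\}\subset(-MN,MN).$$

There are $K$ uncorrelated sources with powers $s_k>0$ and distinct locations $\tau_k=(1-\sin\theta_k)/2\in\mathbb T$, in white noise of power $\sigma^2\ge0$. Put $s=\sum_k s_k\delta_{\tau_k}$ and $\mathcal T=\{\tau_k\}$. Taking one covariance entry per lag and removing a known phase, as in [1], gives
$$\boldsymbol r=\boldsymbol Fs+\sigma^2\boldsymbol w+\boldsymbol e,\qquad (\boldsymbol Fs)(l)=\int e^{-\mathrm j2\pi l\tau}\,ds(\tau),\quad l\in\mathbb D.$$
Here $\boldsymbol w$ is the indicator of lag $0$, and $\boldsymbol e$ is the sampling error. The program of [1, Sec. IV], over complex measures $\tilde s$, is
$$\min_{\tilde s,\ \tilde\sigma^2\ge0}\|\tilde s\|_{\rm TV}\quad\text{s.t.}\quad\|\boldsymbol r-\boldsymbol F\tilde s-\tilde\sigma^2\boldsymbol w\|_2\le\epsilon. \tag{1}$$
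Until Section V we take $\boldsymbol e=0$ and $\epsilon=0$. A scene is *recovered* if $(s,\sigma^2)$ is the only minimizer.

The first lemma collects known facts about the co-array (cf. [2], [3]).

**Lemma II.1.** *Let $H=M+N$. Then $\mathbb D$ contains every integer in $(-H,H)$ and no nonzero multiple of $H$. The $MN$ numbers $Mn_1-Nn_2$ are distinct modulo $MN$.*

**Proof:** The last claim is the Chinese remainder theorem. Modulo $H$ we have $Mn_1-Nn_2\equiv M(n_1+n_2)$, where $M$ is invertible and $0\le n_1+n_2<H$. So only lag $0$ is a multiple of $H$.

Given $0<l<H$, write $l=Mn_1-Nn_2$ with $0\le n_1<N$ and $n_2\in\mathbb Z$. Then $n_2<M$. If $n_2\ge0$, then $l\in\mathbb D$. Otherwise $l<H$ forces $l=N\in\mathbb D$. $\square$

Call a finite set $Z\subset\mathbb T$ *independent* if the vectors $(e^{-\mathrm j2\pi l\tau})_{l\in\mathbb D\setminus\{0\}}$, $\tau\in Z$, are linearly independent. The standard duality argument [5], [7] takes the following form.

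**Lemma II.2.** *Let $f$ have frequencies in $\mathbb D$ and mean $1$, with $0\le f<2$. If its zero set $Z$ contains $\mathcal T$ and is independent, then the scene is recovered.*

**Proof:** The polynomial $q=1-f$ uses only nonzero lags. Hence every feasible $\tilde s$ satisfies
$$\|s\|_{\rm TV}=\int q\,ds=\int q\,d\tilde s\le\int|q|\,d|\tilde s|\le\|\tilde s\|_{\rm TV}.$$
Equality forces $\tilde s$ to be supported on $Z$, and independence then gives $\tilde s=s$. Lag $0$ determines $\tilde\sigma^2$. $\square$

## III. Degrees of Freedom in the Worst Case

### A. The Exact Number of Sources

**Lemma III.1.** *Let $\mathcal S\subset\mathbb T$ have $m\le D$ points. There is a polynomial $\psi$ of degree at most $D$, with mean $1$ and zero set $\mathcal S$, such that*
$$0\le\psi\le\frac{D+1}{D+1-m},\qquad\int(1-\psi)_+\le\frac m{D+1}.$$

**Proof:** Let $\boldsymbol a(t)=(D+1)^{-1/2}(e^{\mathrm j2\pi nt})_{n=0}^D$, and let $\boldsymbol\Pi$ be the orthogonal projector onto the span of $\boldsymbol a(\mathcal S)$. The polynomial $\chi=\|\boldsymbol\Pi\boldsymbol a\|_2^2$ takes values in $[0,1]$ and has mean $\operatorname{tr}\boldsymbol\Pi/(D+1)=m/(D+1)$. By the Vandermonde property, it equals $1$ exactly on $\mathcal S$. Take $\psi=(1-\chi)/(1-m/(D+1))$, and note that $1-\psi\le\chi$. $\square$

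**Theorem III.1.** *Program (1) recovers every scene of $K$ sources if and only if $2K<M+N$.*

**Proof:** If $2K<H$, apply Lemma III.1 with $\mathcal S=\mathcal T$ and $D=H-1$. Then $\psi<2$, and the lags $1,\dots,K$ show that $\mathcal T$ is independent. Lemma II.2 applies.

If $2K\ge H$, let $\mathcal T$ contain $\lceil H/2\rceil$ of the points $h/H$. The measure $\nu=\sum_{h=0}^{H-1}\delta_{h/H}$ satisfies $\boldsymbol F\nu=H\boldsymbol w$ by Lemma II.1. For $t=\min_k s_k$, the pair $(s-t\nu,\sigma^2+tH)$ is feasible, and $\|s-t\nu\|_{\rm TV}\le\|s\|_{\rm TV}$. $\square$

**Remark:** The same proof applies to the lags $-MN,\dots,MN$ used in [1], with $H=MN+1$. The count $MN/2$ of [1] therefore holds without separation and with unknown noise power, and it is the exact worst-case limit of that program.

### B. Ambiguous Scenes

**Theorem III.2.**

*(a) No scene with $K\ge2MN$ is recovered.*

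*(b) Suppose that each point $h/H$ has a source within distance $1/(10MN)$. Then another finite scene has the same covariance matrix and a smaller total source power.*

*(c) For independent uniform locations and $M+N\le K\le MN$, recovery fails with probability at least $(K/(21MN))^{M+N}$.*

**Proof:** (a) The nonzero lags impose fewer than $2MN$ real conditions on a real measure. So some real $\nu\ne0$ on $\mathcal T$ has $\boldsymbol F\nu=\nu(\mathbb T)\boldsymbol w$, and we may assume $\nu(\mathbb T)\ge0$. For small $t>0$, the pair $(s-t\nu,\sigma^2+t\nu(\mathbb T))$ is feasible and has no larger norm.

(b) Let $\tau_{(h)}$ be a source near $h/H$. Let $f\ge0$ have frequencies in $\mathbb D$ and mean $\bar f$. By Lemma II.1, $\sum_hf(t+h/H)=H\bar f$ for all $t$. Bernstein's inequality, applied to $\sum_h\pm f(t+h/H)$ with suitable signs, gives
$$\sum_h|f^{(n)}(h/H)|\le(2\pi MN)^nH\bar f .$$
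Taylor expansion yields
$$\frac1H\sum_hf(\tau_{(h)})\ge(2-e^{\pi/5})\bar f\ge\bar f/10 .$$

Thus the functional $f\mapsto H^{-1}\sum_hf(\tau_{(h)})-\bar f/10$ is nonnegative on nonnegative polynomials with frequencies in $\mathbb D$. The cone generated by point evaluations is closed, because this space contains the constants. By separation, the functional is therefore a finitely supported positive measure $\mu$, of mass $9/10$. For $t=\min_k s_k$, the required scene is
$$s-\frac tH\sum_h\delta_{\tau_{(h)}}+t\mu,\qquad\text{with noise power }\sigma^2+t/10 .$$

(c) The $H$ intervals in (b) are disjoint and have length $a=1/(5MN)$. The probability that each contains exactly one source is
$$\frac{K!}{(K-H)!}a^H(1-Ha)^{K-H}\ge(Ka/e)^He^{-2KHa}\ge\Big(\frac K{21MN}\Big)^H.\qquad\square$$

## IV. Degrees of Freedom for Random Sources

### A. Lifting to the Torus

Define the injective homomorphism $y(\tau)=(M\tau,-N\tau)$ from $\mathbb T$ to $\mathbb T^2$. Under this substitution, the frequency $(n_1,n_2)$ becomes the lag $Mn_1-Nn_2$. We call $(n_1/N,n_2/M)$ its *normalized frequency*. Normalized frequencies in $\pm[0,1)^2$ give lags in $\mathbb D$. Within $(-1,1)^2$, only the origin gives lag $0$.

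A polynomial on $\mathbb T^2$ has *bandwidth* at most $\omega$ if its normalized frequencies lie in $[-\omega,\omega]^2$. Put $|y|_*=\max(N|y_1|,M|y_2|)$. A set is *$R$-separated* if $|p-p'|_*\ge R$ for any two of its points.

For $1\le R\le M$, define the Fejér-type kernel
$$g_R(y)=\phi_{\lceil3N/R\rceil}(y_1)\,\phi_{\lceil3M/R\rceil}(y_2),\qquad\phi_L(t)=\Big(\frac{\sin\pi Lt}{L\sin\pi t}\Big)^2 .$$
It is positive definite, has bandwidth at most $3/R$, and has constant coefficient at most $R^2/(9MN)$. It takes values in $[0,1]$ and equals $1$ only at the origin.

The next lemma gives a band-limited partition of unity that is exact at the sources. Its proof is in the Appendix.

**Lemma IV.1.** *Let $\mathcal S\subset\mathbb T^2$ be $R$-separated. There are nonnegative polynomials $b_p$, $p\in\mathcal S$, and $b_\circ$, with bandwidth at most $15/R$ and sum $1$, such that*
$$b_p(p)=1,\qquad b_p\le g_R(\cdot-p),\qquad b_\circ\ge\sum_{p\in\mathcal S}b_p\,\big(1-g_R(\cdot-p)\big), \tag{2}$$
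*and $b_\circ>0$ outside $\mathcal S$.*

**Lemma IV.2.** *Let $\mathcal S$ be a disjoint union of $m\ge2$ classes, each $R$-separated and possibly empty. Put $\omega=16m/R$. There is a polynomial $\Phi$ with zero set $\mathcal S$ and $0\le\Phi\le m/(m-1)$, such that the normalized frequencies of $\Phi-1$ lie in $\pm[2\omega,4m^2\omega]^2$.*

**Proof:** Multiply the $m$ partitions given by Lemma IV.1. This gives a partition of unity $\{B_\alpha\}$ of bandwidth at most $\omega$, where $\alpha$ selects either a point or the symbol $\circ$ from each class. Let $\mathcal S_\alpha$ be the set of selected points, so that $|\mathcal S_\alpha|\le m$. If $p\in\mathcal S$ and $B_\alpha(p)\ne0$, then $p\in\mathcal S_\alpha$, because $b_p(p)=1$.

Let $v=(\lceil3\omega N\rceil,\lceil3\omega M\rceil)$. Since $\omega\ge1/M$, its normalized frequency lies in $[3\omega,4\omega]^2$. Let $\psi_\alpha$ be given by Lemma III.1 for the set $\{v\cdot p:p\in\mathcal S_\alpha\}$, with $D=m^2-1$. Define
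$$\Phi(y)=\sum_\alpha B_\alpha(y)\,\psi_\alpha(v\cdot y).$$
Then $\Phi$ vanishes on $\mathcal S$, and $0\le\Phi\le m/(m-1)$. The term that selects no point has $\psi_\alpha=1$. Hence
$$\Phi\ge\prod_{\text{classes}}b_\circ, \tag{3}$$
and the right side is positive outside $\mathcal S$.

Finally, $\Phi-1=\sum_\alpha B_\alpha(\psi_\alpha-1)$, and each $\psi_\alpha-1$ has mean zero. So each normalized frequency of $\Phi-1$ is within $\omega$, in both coordinates, of that of some $nv$ with $1\le|n|<m^2$. $\square$

### B. A Riesz Product

Define powers of two by
$$m_1=256,\quad m_{i+1}=m_i^2,\quad\omega_0=1,\quad\omega_i=\frac{\omega_{i-1}}{8m_i^2},\quad R_i=\frac{16m_i}{\omega_i}.$$
Then $R_{i+1}/R_i=8m_i^5$. Let $J\ge1$ be the least index with $m_J\ge4\log M$. We have $1/\omega_J=8^J\prod_{i\le J}m_i^2\le m_J^{9/2}$. Hence there is an absolute constant $M_0$ such that, for $M\ge M_0$,
$$m_J\le(4\log M)^2,\qquad\omega_J\ge(4\log M)^{-9},\qquad R_J\le M. \tag{4}$$
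The next two lemmas assume $M\ge M_0$.

**Lemma IV.3.** *Suppose that $\mathcal T$ is partitioned into $\mathcal T_1,\dots,\mathcal T_J,\mathcal T_*$, where $y(\mathcal T_i)$ is a disjoint union of $m_i$ classes that are $R_i$-separated, and $|\mathcal T_*|\le\omega_JN/8$. Then there is a polynomial $f$ with frequencies in $\mathbb D$, mean $1$ and $0\le f\le3/2$, whose zero set is $\mathcal T\cup(\mathcal T_*+\frac1M\mathbb Z)$.*

**Proof:** Let $\Phi_i$ be given by Lemma IV.2 for $y(\mathcal T_i)$. Let $\psi_*$ be given by Lemma III.1 for the set $M\mathcal T_*$, with $D_*=\lfloor\omega_JN/2\rfloor$. Since $|\mathcal T_*|<(D_*+1)/4$, we have $\psi_*\le4/3$. Put
$$P_J(y)=\psi_*(y_1),\qquad P_{i-1}=\Phi_iP_i,\qquad f(\tau)=P_0(y(\tau)).$$
The zero set of $f$ is as claimed. Since $\sum_i1/m_i\le1/128$, every $P_i$ lies between $0$ and $\frac43\cdot\frac{128}{127}<\frac32$.

By downward induction, $P_i$ has bandwidth at most $\omega_i$, because $(4m_i^2+1)\omega_i<\omega_{i-1}$. Now write
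$$P_0=P_J+\sum_{i=1}^J(\Phi_i-1)P_i .$$
The normalized frequencies of the $i$th summand lie in $\pm[\omega_i,\omega_{i-1})^2$, so they give nonzero lags in $\mathbb D$. The term $P_J$ gives lags $Mn$ with $|n|<N$ and has mean $1$. $\square$

### C. Recovery of Random Scenes

Let the $\tau_k$ be i.i.d. with density at most $\beta$. We sort them into levels as follows.

Let $N'$ and $M'$ be the largest powers of two not exceeding $N$ and $M$. The *cells of level $i$* are the half-open dyadic rectangles in $\mathbb T^2$ with sides $R_i/N'$ and $R_i/M'$. These partitions are nested, and level $i$ has at most $MN/R_i^2$ cells.

All lifted sources start at level 1. Each cell of level $i$ retains up to $m_i/4$ of the sources reaching it, in order of index, and passes the rest to its parent. Let $\mathcal T_i$ be the set retained at level $i$, and let $\mathcal T_*$ be the set left after level $J$.

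Classify the retained sources by their rank within the cell and by the parities of the two cell coordinates. The number of cells along each axis is either even or one. Hence each of the resulting $m_i$ classes is $R_i$-separated. It remains to control $|\mathcal T_*|$, and the following lemma, proved in the Appendix, does so.

**Lemma IV.4.** *Suppose that $\eta=16R_1^2\beta K/(MN)\le1$. Then each level-1 cell contains at most $\eta/4$ sources in expectation, and*
$$\mathbb E|\mathcal T_i|\le2^{1-i}\eta\,\frac{MN}{R_i^2},\qquad\mathbb E\,e^{|\mathcal T_*|}\le\exp(\eta\,\omega_JN/16).$$

**Theorem IV.1.** *There are absolute constants $c_0,c_1>0$ with the following property. Let $2\le M<N$ be co-prime, and let $\tau_1,\dots,\tau_K$ be i.i.d. with density at most $\beta$. If*
$$K\le c_0MN/\beta,$$
*then with probability at least $1-\exp(-c_1N/\log^9M)$, program (1) recovers the scene for all source powers and every noise power.*

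**Proof:** Take $c_0=\min\{1/(16R_1^2),1/(2M_0)\}$, and note that $\beta\ge1$. If $M<M_0$, then $2K\le N$ and Theorem III.1 applies.

Let $M\ge M_0$. By Lemma IV.4 and Markov's inequality, the event
$$\mathcal E=\{|\mathcal T_*|\le\omega_JN/8\}$$
has probability at least $1-\exp(-\omega_JN/16)$. By (4), this is the stated bound. On $\mathcal E$, Lemma IV.3 supplies $f$. By Lemma II.2, it remains to show that the zero set of $f$ is almost surely independent.

Fix $I\subset\{1,\dots,K\}$ with $|I|\le N/8$. List the points $\tau_k$ for $k\notin I$, and $\tau_k+a/M$ for $k\in I$ and $0\le a<M$. The Gram determinant of their vectors of nonzero lags is a polynomial in $(\tau_1,\dots,\tau_K)$. We claim that it is not identically zero.

The list has at most $K+MN/8<MN$ entries. The grid $\frac1{MN}\mathbb Z/\mathbb Z$ consists of $N$ cosets of $\frac1M\mathbb Z/\mathbb Z$, so the $\tau_k$ can be chosen to make all entries distinct grid points. By Lemma II.1, a measure on this grid whose nonzero lags vanish has equal weights at all grid points. If it is supported on the list, these weights are zero. This proves the claim.

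The determinant is therefore nonzero almost surely. This holds simultaneously for the finitely many sets $I$, and in particular for the index set of $\mathcal T_*$. $\square$

**Remark:** By Theorem III.2(a), the order $MN$ is optimal. For uniform locations and $K=\lfloor\rho MN\rfloor\ge M+N$ with fixed $\rho\le c_0$, Theorems III.2(c) and IV.1 give
$$e^{-C_\rho(M+N)}\le\Pr(\text{failure})\le e^{-c(M+N)/\log^9M}.$$

Theorem IV.1 also covers co-array interpolation. Any positive semidefinite Toeplitz completion of $\boldsymbol Fs$ is the moment matrix of a positive measure with the same mass as $s$. That measure is a minimizer of (1), so it equals $s$. Thus, with known noise power, all holes are filled correctly for order $MN$ random sources.

## V. Extension: Noisy Model

Sources that nearly coincide cannot be separated stably. We show that the powers of all but a small fraction of the sources are estimated stably, even in the presence of such clusters. The argument splits the error into near and far parts, as in [6].

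**Theorem V.1.** *Assume the hypotheses of Theorem IV.1 and $M\ge M_0$. On $\mathcal E$ there is a set $\mathcal G$ of source indices, depending only on the locations, with the following properties.*

*(a) For each $k$, $\Pr(\mathcal E\text{ holds and }k\notin\mathcal G)\le C\beta^2K/(MN)$.*

*(b) Let $\|\boldsymbol e\|_2\le\epsilon$, let $0<\delta\le1/40$, and put $I_k=\{\tau:|\tau-\tau_k|\le\delta/(MN)\}$. Every minimizer $\hat s$ of (1) satisfies*
$$\sum_{k\in\mathcal G}|\hat s(I_k)-s_k|\le C\big(\epsilon/\delta^2+\delta\|s\|_{\rm TV}\big).$$

**Proof:** For $\tau_k\in\mathcal T_1$, let $B_k$ be the level-1 function $B_\alpha$ that selects $y(\tau_k)$ and no other point. Put
$$U_k(\tau)=(B_kP_1)(y(\tau)),\qquad\mathcal G=\{k:\tau_k\in\mathcal T_1,\ U_k(\tau_k)\ge1/2\}.$$
Then $U_k\ge0$, $\sum_kU_k\le3/2$, and $U_k$ vanishes at every other source.

(a) Sort the other $K-1$ sources into levels without $\tau_k$. The probability that $y(\tau_k)$ shares its level-1 cell with one of them is at most $\eta/4$. Otherwise $\tau_k$ is retained at level 1, and the other assignments are unchanged. In that case, on $\mathcal E$, (2) and (3) give $U_k(\tau_k)\ge1-W$, where
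$$W=\sum_i\ \sum_{\tau\in\mathcal T_i\setminus\{\tau_k\}}g_{R_i}(y(\tau_k-\tau))+\big(1-\psi_*(M\tau_k)\big)_+ .$$
Compute $W$ from the sorting without $\tau_k$, and set $W=0$ if that sorting violates $\mathcal E$. Integrating first over $\tau_k$, and using Lemmas III.1 and IV.4 with Jensen's inequality, we get
$$\mathbb EW\le\beta\sum_i\frac{R_i^2\,\mathbb E|\mathcal T_i|}{9MN}+\beta\,\frac{\mathbb E|\mathcal T_*|}{D_*+1}\le\Big(\frac29+\frac18\Big)\beta\eta .$$
The probability in (a) is at most $\eta/4+2\,\mathbb EW\le\beta\eta$.

(b) Since $s$ is feasible, $\|\hat s\|_{\rm TV}\le\|s\|_{\rm TV}$. By Parseval's identity, every $u$ with frequencies in $\mathbb D\setminus\{0\}$ satisfies
$$\Big|\int u\,d(\hat s-s)\Big|\le2\epsilon\|u\|_\infty . \tag{5}$$
Apply this to $q=1-f$. Since $1-|q|\ge f/3$, we obtain $\int f\,d|\hat s|\le6\epsilon$.

Applying (2) and (3) to each level-1 class gives
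$$\sum_kU_k(\tau)\big(1-g_{R_1}(y(\tau-\tau_k))\big)\le m_1f(\tau).$$
We also have $|y(t)|_*\ge\min(1/2,MN|t|)$. Indeed, if $|y(t)|_*<1/2$, then $MNt$ is at distance less than $1/2$ from a multiple of $N$ and from a multiple of $M$. These integers coincide, so they are a multiple of $MN$.

Since $1-\phi_L(t)\ge c\min(1,L|t|)^2$ for $L\ge2$, it follows that $1-g_{R_1}(y(\tau-\tau_k))\ge c\delta^2$ outside $I_k$. Therefore
$$\sum_k\int_{\mathbb T\setminus I_k}U_k\,d|\hat s|\le C\epsilon/\delta^2. \tag{6}$$

Let $v$ be the vector of Lemma IV.2 at level 1, and put $u_k(\tau)=U_k(\tau)e^{\mathrm j2\pi v\cdot y(\tau-\tau_k)}$. Its lifted normalized frequencies lie in $[\omega_1,6\omega_1]^2$, so (5) applies. Taking a combination of the $u_k$ with suitable unimodular coefficients gives
$$\sum_k\Big|\int u_k\,d(\hat s-s)\Big|\le3\epsilon. \tag{7}$$

Bernstein's inequality gives $|u_k'|\le3\pi MN$. Thus $|u_k-u_k(\tau_k)|\le3\pi\delta$ on $I_k$. It also shows that sources in $\mathcal G$ are at least $1/(6\pi MN)$ apart, so their intervals are disjoint. Finally,
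$$U_k(\tau_k)\big(\hat s(I_k)-s_k\big)=\int u_k\,d(\hat s-s)-\int_{\mathbb T\setminus I_k}u_k\,d\hat s-\int_{I_k}\big(u_k-u_k(\tau_k)\big)\,d\hat s .$$
Summing absolute values over $\mathcal G$ and using (6) and (7) proves (b). $\square$

**Remark:** With $T$ independent circular Gaussian snapshots, each sample covariance entry has variance $(\|s\|_{\rm TV}+\sigma^2)^2/T$. Hence
$$\mathbb E\|\boldsymbol e\|_2^2\le2MN(\|s\|_{\rm TV}+\sigma^2)^2/T .$$
Suppose that $\sigma^2=O(\|s\|_{\rm TV})$ and $T/(MN)\to\infty$. Then some $\epsilon=o(\|s\|_{\rm TV})$ is valid with probability tending to one. Choosing $\delta=(\epsilon/\|s\|_{\rm TV})^{1/3}$ gives a total power error of $o(\|s\|_{\rm TV})$ over $\mathcal G$, in windows of width $o(1/(MN))$.

## VI. Conclusions and Future Work

For total variation minimization, doubling a subarray raises the worst-case number of sources from order $M+N$ to order $MN$. For random sources the prototype array already attains order $MN$, through the lags beyond its first hole.

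Two quantitative questions remain open. The constant $c_0$ from our proof is extremely small, at most $2^{-66}$, so Theorem IV.1 establishes a scaling law and gives no numerical guidance for small arrays. The best constant is unknown. The two bounds on the failure exponent also differ by a factor of $\log^9M$, and we do not know whether this factor can be removed.

## Appendix

**Proof of Lemma IV.1:** Since $\phi_L(t)\le\min\{1,(2L|t|)^{-2}\}$, we have
$$g_R(y)\le\gamma(N|y_1|/R)\,\gamma(M|y_2|/R),\qquad\gamma(t)=\min\{1,1/(36t^2)\}.$$
Fix $p\in\mathcal S$, and represent each nonzero difference $y=p'-p$ in $[-\frac12,\frac12)^2$. Label it by the signs of its coordinates, counting zero as positive, and by the integer parts of $N|y_1|/R$ and $M|y_2|/R$. By separation, each label occurs at most once, and the two integer parts are not both zero. Hence
$$\sum_{p'\ne p}g_R(p'-p)\le4\big[(1+\pi^2/216)^2-1\big]<\tfrac12 .$$
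So the matrix $\boldsymbol G=(g_R(p-p'))_{p,p'}$ satisfies $\boldsymbol G\succeq\frac12\boldsymbol I$.

Put $\boldsymbol\ell(y)=\boldsymbol G^{-1}(g_R(y-p))_{p\in\mathcal S}$, so that $\ell_p(p')=\delta_{pp'}$. The kernel matrix of the points of $\mathcal S$ together with $y$ is positive semidefinite. Its Schur complement gives $\boldsymbol\ell^{\rm T}\boldsymbol G\boldsymbol\ell\le1$, so $h=\|\boldsymbol\ell\|_2^2\le2$. Define
$$a_p=\ell_p^2(2-h),\qquad b_p=a_p\,g_R(\cdot-p),\qquad b_\circ=1-\sum_pb_p .$$
Then $a_p\ge0$, $a_p(p)=1$, and $\sum_pa_p=h(2-h)\le1$. Consequently
$$b_\circ\ge1-\max_pg_R(\cdot-p),\qquad b_\circ\ge\sum_pa_p\big(1-g_R(\cdot-p)\big).$$
Since $b_p\le a_p\le1$, these facts give (2) and the positivity of $b_\circ$ outside $\mathcal S$. The bandwidth is at most $5\cdot3/R$. For empty $\mathcal S$, take $b_\circ=1$. $\square$

**Proof of Lemma IV.4:** We use the negative association of multinomial counts [16]: if $Z_1,\dots,Z_n$ are nonnegative nondecreasing functions of disjoint groups of these counts, then $\mathbb E\prod Z_a\le\prod\mathbb EZ_a$.

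For fixed $t$, the points $y(t+a/(MN))$, $0\le a<MN$, run once through a translate of the grid $\frac1N\mathbb Z\times\frac1M\mathbb Z$ in $\mathbb T^2$. A level-1 cell has sides less than $2R_1/N$ and $2R_1/M$, so it contains at most $4R_1^2$ of these points. Averaging over $t$ shows that a source falls in the cell with probability at most $4R_1^2\beta/(MN)=\eta/(4K)$. This is the first claim.

For a cell $Q$ of level $i$, let $X_Q$ be the number of sources reaching it, and let $Y_Q=(X_Q-m_i/4)_+$ be the number passed on. Both are nondecreasing functions of the level-1 counts inside $Q$. We show by induction that
$$\mathbb Ee^{X_Q}\le1+\eta_i,\qquad\eta_i=2^{1-i}\eta . \tag{8}$$
At level 1, the binomial distribution gives $\mathbb Ee^{X_Q}\le e^{(e-1)\eta/4}\le1+\eta$.

Assume (8) at level $i$. The pointwise inequality $e^{Y_Q}-1\le e^{-m_i/4}(e^{X_Q}-1)$ gives
$$\mathbb Ee^{Y_Q}\le1+e^{-m_i/4}\eta_i . \tag{9}$$
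A cell $Q'$ of level $i+1$ has $64m_i^{10}$ children, and $64m^{10}e^{-m/4}\le1/4$ for $m\ge256$. Negative association therefore gives $\mathbb Ee^{X_{Q'}}\le e^{\eta_i/4}\le1+\eta_i/2$. This proves (8).

By (8), $\mathbb EX_Q\le\eta_i$. Summing over the cells of level $i$ bounds $\mathbb E|\mathcal T_i|$. Finally, $|\mathcal T_*|$ is the sum of $Y_Q$ over the cells of level $J$. By (9), negative association and $e^{-m_J/4}\le1/M$,
$$\mathbb Ee^{|\mathcal T_*|}\le\exp(\eta N/R_J^2)\le\exp(\eta\,\omega_JN/16).\qquad\square$$
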